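\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\rP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\par\nopagebreak\noindent}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\noindent}
\newcommand{\QED}{\hfill$\blacksquare$}

\begin{document}
\title{How accurately can the Kaplan-Meier curve at an interim analysis\\ be predicted, up to its last point?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an interim analysis is triggered by a number of events, the height at which the Kaplan-Meier curves will end shows how mature the data will be. Jonker and Teerenstra (2023) gave a normal limit for the curve at a fixed distance $\delta>0$ before the random moment of the analysis. We obtain an approximation with an error bound that holds uniformly down to $\delta=0$, the last point of the curve. It is an explicit product of a lognormal factor and Poisson numbers of steps. For Lipschitz hazards and event rates, a positive initial accrual rate and $n$ patients in the arm, its error in Kolmogorov distance is $O(\sqrt{\log n/n})$. We also find the exact order of the error of the best normal approximation for all small $\delta$; at $\delta=0$ it is $1/\log n$. For fixed $\delta$ and general accrual distributions we prove a Berry-Esseen bound of the optimal order $n^{-1/2}$. This bound also corrects the variance given earlier for trials with two arms.
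\end{abstract}

\section{Introduction}
Consider a trial in which patients enter one after another, are assigned to arm $A$ or arm $B$, and are followed until an event. An interim analysis takes place at the calendar time $\hat t$ at which a fraction $p$ of all patients has had the event. The number of events fixes the power of the log-rank test, but it does not say how far the survival curves will have come down. To judge this in advance, one needs the distribution of the Kaplan-Meier curves near their right end.

Jonker and Teerenstra (2023), JT in the sequel, posed this question. Their main theorem states that the Kaplan-Meier and Breslow estimators at follow-up time $\hat t-\delta$ are asymptotically normal for fixed $\delta>0$. It gives no error bound, and under uniform accrual its variance becomes infinite as $\delta\downarrow0$. Yet small values of $\delta$ are the ones that describe the end of the curve, and there the normal interval can be poor. In their Table 3, with $\delta$ equal to one percent of the expected time of the analysis, the normal interval is $[0.14;0.58]$ and the simulated one is $[0.00;0.53]$.

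Other work on event-driven trials concerns the counting process structure (R\"uhl et al., 2023) and limit distributions of log-rank statistics (Danzer et al., 2025). Berry-Esseen bounds and Edgeworth expansions for the Kaplan-Meier estimator are known for independent observations, at a fixed time at which a positive fraction of the patients is at risk (Chang and Rao, 1989; Chen and Lo, 1996). Gill (1983) and Ying (1989) obtained normal limits up to the end of follow-up when the variance integral is finite, which fails under uniform accrual. Without that condition, Chen and Lo (1997) characterized rates of uniform consistency. Wellner (1985) found Poisson-type limits when the whole risk set stays bounded. We know of no error bound for the distribution of the estimator at an event-driven analysis, even for fixed $\delta$.

In this paper we prove such a bound, remove the restriction to fixed positive $\delta$, and show that a non-normal approximation is necessary for a polynomial rate at the end of the curve. Several ideas in the proofs are borrowed. Conditioning on an order statistic to restore independence was used by Bjerve (1977). The conditional independence of censoring indicators given the observed times is central in Stute and Wang (1993). Fourier analysis of conditionally independent indicators with a given sum follows the treatment of rank tests by Bickel and van Zwet (1978). The lower bound uses a test function, in the spirit of Hall and Barbour (1984). The main new step is to control, to nearly root-$n$ accuracy, the effect of random risk sets of all sizes from $1$ to $n$.

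Section 2 contains the notation and conditions, Section 3 the theorems, and Section 4 their use in planning. Section 5 is a discussion. All proofs are in the appendices.

\section{Notation and specific aim}
\subsubsection*{Notation}
The arms have $n$ and $m$ patients. Put $N=n+m$, $q_A=n/N$ and $q_B=m/N$. A single arm trial is the case $m=0$, in which everything that refers to arm $B$ is dropped. Each patient has an entry time $E\ge0$ with distribution function $G$ and a survival time $T$, and all these variables are independent. In arm $A$ the survival time has survival function $S_A$, density $f_A$, hazard $\lambda_A$ and cumulative hazard $\Lambda_A$. The calendar time $E+T$ of the event has distribution function $H_A$ and density $h_A$. The notation for arm $B$ is analogous.

The analysis takes place at the calendar time $\hat t$ of event number $\lceil Np\rceil$, and follow-up is censored at that moment. The Kaplan-Meier and Breslow estimators from these data are $\tilde S_A$ and $\hat S_A$; the latter is the exponential of minus the Nelson-Aalen estimator. Both equal $1$ at negative times and are constant after the last observation. So $\tilde S_A(\hat t)$ is the final height of the curve.

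Let $H=q_AH_A+q_BH_B$, let $t_p$ solve $H(t_p)=p$, and put
\[
\tau=t_p-\delta,\quad h=H'(t_p),\quad p_A=H_A(t_p),\quad v_A=p_A(1-p_A),\quad V=q_Av_A+q_Bv_B .
\]
We measure follow-up time by its distance $x$ from the longest possible follow-up. Define
\[
\alpha_A(x)=\lambda_A(t_p-x),\qquad Q_A(x)=G(x)S_A(t_p-x),\qquad
b_A(x)=\frac{\int_{[0,x]}S_A(t_p-e)\,\rd G(e)}{Q_A(x)} .
\]
For an analysis at time $t_p$, $Q_A(x)$ is the probability of being at risk at follow-up time $t_p-x$, and $b_A(x)$ is the probability that a patient who is then at risk ends up censored. Finally,
\begin{gather*}
\Gamma_A(\delta)=\int_\delta^{t_p}\frac{\alpha_A}{Q_A}\,\rd x,\qquad
\beta_A(\delta)=\int_\delta^{t_p}b_A\alpha_A\,\rd x,\\
\kappa_A(\delta)=q_A\frac{\lambda_A(\tau)^2V}{h^2}-2q_A\frac{\lambda_A(\tau)\beta_A(\delta)}{h}.
\end{gather*}

The conditions involve one constant $\eta\in(0,1)$, and they remain true if $\eta$ is decreased.
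\begin{itemize}
\item[(A)] $q_A\ge\eta$, and $m=0$ or $q_B\ge\eta$. Further $2\eta\le t_p\le1/\eta$ and $h\ge\eta$. On $[0,t_p+\eta]$ the hazard $\lambda_A$ is continuous and at most $1/\eta$. On $[t_p-\eta,t_p+\eta]$ the functions $H_A,H_B$ take values in $[\eta,1-\eta]$, and $h_A,h_B$ are continuous and at most $1/\eta$.
\item[(B)] In arm $A$, $\rP(T\le\tau)\ge\eta$ and $\rP(T>\tau,\,E+T\le t_p)\ge\eta$.
\item[(C)] $G(0)=0$, and on $[0,\eta]$ the distribution $G$ has a density with values in $[\eta,1/\eta]$. Further $\lambda_A\ge\eta$ on $[t_p-2\eta,t_p+\eta]$.
\end{itemize}
Condition (B) says that events are expected on both sides of $\tau$; it keeps $\delta$ away from zero. Condition (C) will replace it for small $\delta$, and restricts $G$ only near the start of the trial. Let $\omega$ be the largest of the moduli of continuity of $\lambda_A,h_A,h_B$ on the intervals in (A), and put
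\[
\eps=n^{-1/2}+\omega(n^{-1/2}),\qquad \ell=\log\Big(e+\frac1{\delta+1/n}\Big),\qquad s=\sqrt{\ell/n}.
\]
For Lipschitz functions $\eps=O(n^{-1/2})$. This covers exponential survival with uniform accrual, for which (A) and (C) hold, as does (B) for each fixed $\delta\in(0,t_p)$.

\subsubsection*{Specific aim}
Write $d_K$ for the supremum distance between the distribution functions of two random variables or laws. We seek a law that can be computed from the design and is close in $d_K$ to that of $\tilde S_A(\hat t-\delta)$, however small $\delta$ is. The coverage probability of any interval computed from this law is then wrong by at most $2d_K$. Throughout, $c$ and $C$ are positive constants that depend only on $\eta$ and may change from line to line.

\section{Asymptotic results}
We begin with the setting of JT.

\head{Theorem 1: At a fixed distance from the end of the curve}
Assume (A) and (B), and let $\sigma_{A,\delta}^2=S_A(\tau)^2\{\Gamma_A(\delta)+\kappa_A(\delta)\}$. Then $\sigma^2_{A,\delta}\ge c$ and
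\[
d_K\Big(\sqrt n\big(\tilde S_A(\hat t-\delta)-S_A(\tau)\big),\ \cN(0,\sigma_{A,\delta}^2)\Big)\le C\eps .
\]
The same bound holds for the Breslow estimator.

\medskip
For one arm, $\sigma^2_{A,\delta}$ is the variance of JT. For two arms it is not. The large bracket in their Theorem 1 simplifies to $\beta_A(\delta)$, so their formula has
\[
q_A\frac{\lambda_A(\tau)^2p(1-p)}{h^2}-2q_A^{3/2}\frac{\lambda_A(\tau)\beta_A(\delta)}{h}
\]
in place of $\kappa_A(\delta)$. There are two differences. With fixed arm sizes, the number of events at time $t_p$ has variance $NV$, and $V=p(1-p)-q_Aq_B(p_A-p_B)^2$. Also, the empirical process of arm $A$ enters the pooled process with weight $\sqrt{q_A}$, where their covariance calculation uses $q_A$. Both differences make their variance too large, so their intervals are asymptotically conservative.

The next theorem is the main result. It treats the last stretch of follow-up, of length $\delta_0$, through the individual steps of the curve.

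\head{Theorem 2: Up to the last point of the curve}
Assume (A) and (C), and let $\delta_0\in[\eta,t_p)$ satisfy
\begin{equation}\label{adm}
\Gamma_A(\delta_0)-\beta_A(0)^2/v_A\ge\eta .
\end{equation}
Let $0\le\delta\le\delta_0$. Let $M_A,P_1,\dots,P_n$ be independent, with $M_A\sim\cN(0,\{\Gamma_A(\delta_0)+\kappa_A(\delta)\}/n)$ and $P_k$ Poisson with mean
\[
\nu_k=k\int_\delta^{\delta_0}\binom nk Q_A(x)^k(1-Q_A(x))^{n-k}\,\alpha_A(x)\,\rd x .
\]
Then, with $0^0=1$,
\begin{equation}\label{main}
d_K\Big(\tilde S_A(\hat t-\delta),\ S_A(t_p-\delta_0)\,e^{-M_A}\prod_{k=1}^n\Big(1-\frac1k\Big)^{P_k}\Big)\le C\Big(\sqrt{\frac\ell n}+\eps\Big).
\end{equation}
For the Breslow estimator the same holds with $e^{-1/k}$ in place of $1-1/k$.

If the conditions hold for both arms, the bound also holds for the joint distribution function of the two curves at $\hat t-\delta$. In that case all Poisson variables are independent of each other and of the bivariate normal pair $(M_A,M_B)$, whose covariance is
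\begin{equation}\label{cov}
\frac1N\Big\{\frac{\lambda_A(\tau)\lambda_B(\tau)V}{h^2}-\frac{\lambda_A(\tau)\beta_B(\delta)+\lambda_B(\tau)\beta_A(\delta)}h\Big\}.
\end{equation}

\medskip
The variable $P_k$ represents the number of events in the last stretch that occur with exactly $k$ patients at risk. The random timing of the analysis enters through $\kappa_A(\delta)$. This term may be negative, but completing a square gives $\kappa_A(\delta)\ge-\beta_A(\delta)^2/v_A$, so (\ref{adm}) makes the variance of $M_A$ positive. Requirement (\ref{adm}) does not restrict the trial. Under (C), $\Gamma_A(\delta_0)\ge c\log(\eta/\delta_0)$, so it holds for every sufficiently small fixed $\delta_0$ after decreasing $\eta$. Values $\delta>\delta_0$ are the subject of Theorem 1.

In the Lipschitz case the error in (\ref{main}) is $O(\sqrt{\log n/n})$ for all $\delta\in[0,\delta_0]$. No choice of mean and variance gives a normal law this accuracy.

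\head{Theorem 3: Exact accuracy of the normal approximation}
Assume (A), (C) and $\omega(x)\le x/\eta$. Put
\[
\delta'=\max\{\delta,(n\ell)^{-1/2}\},\qquad \rho=\frac1{\sqrt n\,\delta'\,\ell^{3/2}},\qquad \varsigma^2=\frac{\Gamma_A(\delta')+\kappa_A(\delta)}n .
\]
There is a $c_1>0$, depending only on $\eta$, such that for $0\le\delta\le c_1$ and $n\ge1/c_1$,
\[
c\rho\le\inf_{a,b}d_K\big(\tilde S_A(\hat t-\delta),\cN(a,b^2)\big)
\le d_K\big(\tilde S_A(\hat t-\delta),\cN(S_A(\tau),S_A(\tau)^2\varsigma^2)\big)\le C\rho .
\]
Along a sequence $\delta=\delta_n\to0$ of positive numbers, $\sqrt n(\tilde S_A(\hat t-\delta)-S_A(\tau))/\sigma_{A,\delta}$ converges in distribution to $\cN(0,1)$ if and only if $\limsup\log(1/\delta_n)/\log n\le1/2$. The same statements hold for the Breslow estimator.

\medskip
For small fixed $\delta>0$, $\rho$ is of order $n^{-1/2}$, so the rate in Theorem 1 cannot be improved. For $\delta\le(n\log n)^{-1/2}$, it is of order $1/\log n$.

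\section{In practice}
Theorem 2 uses the same design inputs as the interval of JT. One chooses $\delta_0$ with $\Gamma_A(\delta_0)$ clearly above $\beta_A(0)^2/v_A$, computes the $\nu_k$, and takes quantiles of the product in (\ref{main}). With $\delta=0$ this predicts the final height of the curve. The joint version gives the probability that both curves end below a chosen level. The product has an atom of size $1-e^{-\nu_1}$ at zero, which corresponds to an event for the last patient at risk.

\subsubsection*{An application}
For a constant hazard $\lambda$ and uniform accrual on $[0,R]$ with $R\ge t_p$,
\[
\Gamma_A(\delta)=\lambda Re^{\lambda t_p}\int_\delta^{t_p}\frac{e^{-\lambda x}}x\,\rd x,\qquad
\beta_A(\delta)=\int_\delta^{t_p}\frac{1-e^{-\lambda x}}x\,\rd x .
\]
Scenario 3 of JT has $n=m=172$, median survival 36 months in arm $A$, hazard ratio $0.65$, $R=86$ and $t_p\approx53$. At $\delta=0.1t_p$ we find $\Gamma_A\approx7.3$ and $\Gamma_A+\kappa_A\approx5.9$, where their formula gives about $6.5$. Since $\beta_A(0)^2/v_A\approx3.7$, we may take $\delta_0=0.1t_p$. For $\delta=0.01t_p$ this gives $\nu_1\approx0.02$. The approximation thus puts about two percent of its mass at zero, in line with the simulated lower limit $0.00$ quoted in the introduction.

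\section{Summary and Discussion}
The distribution of the Kaplan-Meier curve at an event-driven analysis can be predicted with nearly root-$n$ accuracy all the way to its last point. A normal law has root-$n$ accuracy at a fixed distance from that point, and only logarithmic accuracy at the point itself.

As in JT, censoring is administrative only. The results for small $\delta$ require accrual to start at a positive rate. The constants have not been evaluated and no new simulations are reported, so the bounds give orders of magnitude rather than numerical guarantees for a particular trial. We do not claim that the factor $\sqrt\ell$ in (\ref{main}) is necessary.

\section*{Appendices: derivation of the error bounds}
Appendix A treats one arm, with a fixed moment of analysis and a given number of events. Appendix B reduces the trial to that setting and proves Theorems 1 and 2. Appendix C proves Theorem 3. We may assume that $n$ is large and $\eps$ small, since otherwise the bounds in Theorems 1 and 2 are trivial.

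\subsection*{Notation}
We write $\|\cdot\|_a$ for the $L^a$-norm, and $x\asymp y$ for $cy\le x\le Cy$. For an analysis at calendar time $t$, give each patient the coordinates
\[
X=\max(E,t-T),\qquad \Delta=1\{E+T\le t\}.
\]
For $0\le x\le t$, the patient is at risk at follow-up time $t-x$ exactly when $X\le x$. Put
\begin{equation}\label{W}
Y(x)=\sum_i1\{X_i\le x\},\qquad a_i=1\{\delta\le X_i\le t\}\,w(Y(X_i)),\qquad W=\sum_i\Delta_ia_i .
\end{equation}
For the Breslow estimator take $w(k)=1/k$. For the Kaplan-Meier estimator take $w(k)=-\log(1-1/k)$ for $k\ge2$, and $w(1)=1$. Then $e^{-W}$ is almost surely the estimator at $t-\delta$, unless the Kaplan-Meier curve has dropped to zero. In both cases $w$ decreases, and
\begin{equation}\label{w}
|w(k)-1/k|\le k^{-2},\qquad |w(k)-w(l)|\le C|k-l|/(kl).
\end{equation}

We use two published inequalities. The first is Esseen's (Feller, 1971, Section XVI.3). If two laws have characteristic functions $\phi_1,\phi_2$ and the second has a density bounded by $B$, then for every $u_0>0$ their distance $d_K$ is at most
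\[
\int_{-u_0}^{u_0}\frac{|\phi_1(u)-\phi_2(u)|}{|u|}\,\rd u+\frac{8B}{u_0}.
\]
The second follows from Theorem 2.1 of Chen and Shao (2007) and the Cauchy-Schwarz inequality. Let $X_1,\dots,X_n$ be independent, let $L_i$ be a centred function of $X_i$, and put $\sigma^2=\sum\E L_i^2$. Let $R$ be a function of all the variables and $R_i$ a function of all but $X_i$. Then
\begin{equation}\label{CS}
d_K\Big(\sum L_i+R,\ \cN(0,\sigma^2)\Big)\le\frac{6.1\sum\E|L_i|^3}{\sigma^3}+\frac{\|R\|_2}\sigma+\frac{\sum\|L_i\|_2\|R-R_i\|_2}{\sigma^2}.
\end{equation}
To pass from the logarithmic scale to the survival scale we use the following fact. If $\xi\sim\cN(a,b^2)$ with $|a|\le1$ and $1/2\le b\le2$, then for $\sigma>0$
\begin{equation}\label{logn}
d_K\big((1-e^{-\sigma\xi})/\sigma,\ \xi\big)\le C\sigma .
\end{equation}
Indeed, the inverse transformation is $x+O(\sigma x^2)$ for $|x|\le c/\sigma$, and the normal tails cover the other $x$.

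\subsection*{Appendix A: Fixed moment of analysis, given number of events}
In this appendix $(X_i,\Delta_i)$, $i\le n$, are independent copies of a general pair $(X,\Delta)\in[0,\infty)\times\{0,1\}$. Put $Q(x)=\rP(X\le x)$, and suppose that
\[
\rP(X\in\rd x,\Delta=1)=Q(x)\alpha(x)1\{x\le t\}\,\rd x,\qquad \alpha\le C,\quad t\le C .
\]
Let $r=\rP(\Delta=1)$ and $v=r(1-r)$. Assume that $v\ge c$ and that $nr$ is an integer. Put $D=\sum\Delta_i$ and $b(x)=\rP(\Delta=0\mid X\le x)$. In this appendix, integrals without limits are over $x\in[\delta,t]$. Define
\[
\mu=\int\alpha,\qquad\beta=\int b\alpha,\qquad\Gamma=\int\alpha/Q .
\]

\head{Proposition 1: Large risk sets}
If $Q(\delta)\ge c$ and $\Gamma-\beta^2/v\ge c$, then the law of $W-\mu$ given $D=nr$ is within $Cn^{-1/2}$ of $\cN(0,(\Gamma-\beta^2/v)/n)$ in $d_K$.

\head{Proof}
Define
\[
\xi=\frac{\Delta1\{X\ge\delta\}}{Q(X)}-\int1\{X\le x\}\frac{\alpha(x)}{Q(x)}\,\rd x .
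\]
By Fubini's theorem $\E\xi=0$, $\E\xi^2=\Gamma$ and $\E\xi\Delta=\beta$. Hence
\begin{equation}\label{res}
\E\var(\xi\mid\Delta)=\E\{\xi-(\beta/v)(\Delta-r)\}^2=\Gamma-\beta^2/v .
\end{equation}
Now condition on all $\Delta_i$, with $D=nr$. The pairs remain independent, and the average of their laws is the law of $(X,\Delta)$. Choose a function $\vartheta$, bounded by $C$ together with its first three derivatives, with $\vartheta(x)=1/x$ for $x\ge Q(\delta)/2$. Let $W^\circ$ be $W$ with $w(k)$ replaced by $\vartheta(k/n)/n$. By Hoeffding's inequality for $Y(\delta)$ and by (\ref{w}), $|W-W^\circ|\le C/n$ outside an event of probability at most $e^{-cn}$.

Given one or two of the observations, $Y(x)/n$ has mean $Q(x)+O(1/n)$ and variance $O(1/n)$. So by Taylor's formula the $i$th term of $W^\circ$ has conditional mean $\Delta_i1\{X_i\ge\delta\}/(nQ(X_i))+O(n^{-2})$ given $X_i$. Likewise, given $X_i$ and $X_j$, the presence of patient $i$ changes the conditional mean of term $j\ne i$ by $-\Delta_j1\{X_j\ge\max(\delta,X_i)\}/(nQ(X_j))^2+O(n^{-3})$. Summing gives
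\[
\E W^\circ=\mu+O(1/n),\qquad L_i:=\E(W^\circ\mid X_i)-\E W^\circ=(\xi_i-\E\xi_i)/n+O(n^{-2}).
\]
Thus $|L_i|\le C/n$, and $\sum\E L_i^2=(\Gamma-\beta^2/v)/n+O(n^{-2})$ by (\ref{res}).

The mixed second difference of $W^\circ$ under replacement of $X_i$ and $X_j$ is $O(n^{-2})$: terms $i$ and $j$ contribute $O(n^{-2})$, and every other term $O(n^{-3})$. So the components of the Hoeffding decomposition that involve both $i$ and $j$ have total variance $O(n^{-4})$. Put $R=W^\circ-\E W^\circ-\sum L_i$ and $R_i=\E(R\mid X_j,\,j\ne i)$. Summing over pairs gives $\E R^2\le Cn^{-2}$ and $\E(R-R_i)^2\le Cn^{-3}$. Now apply (\ref{CS}). The remaining shifts of size $O(1/n)$ cost $O(n^{-1/2})$. \QED

\bigskip
For the rest of this appendix let $g(x)=\rP(\Delta=1\mid X=x)$, and assume
\begin{equation}\label{edge}
t\ge\eta,\quad Q(0)=0,\quad\text{and on }[0,\eta]:\ \ Q\text{ has a density}\asymp1,\ \ \alpha\ge c,\ \ g\le1-c .
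\end{equation}
Then $Q(x)\asymp x$ on $[0,t]$. Since $g\,\rd Q=Q\alpha\,\rd x$, we may take $g(x)\asymp x$ on $[0,\eta]$, $g(x)\le Cx$ everywhere, and $g=0$ beyond $t$. Put $y=y(x)=1+nx$, so that $\int y^{-1}\le Cs^2$.

Given $X_i=x$, the number at risk $Y(X_i)$ is distributed as $K_x=1+\Bin(n-1,Q(x))$, with mean $\bar y=1+(n-1)Q(x)\asymp y$. Binomial tail bounds give, for each fixed $a\ge1$,
\begin{equation}\label{bin}
\|1/K_x\|_a\le\frac Cy,\qquad\|K_x-\bar y\|_a\le C\sqrt y,\qquad
\Big\|w(K_x)-\frac1{\bar y}+\frac{K_x-\bar y}{\bar y^2}\Big\|_a\le\frac C{y^2}.
\end{equation}
The third bound follows from the first two and (\ref{w}). All three remain true for $Y(X_i)$ given up to three further observations. Define
\begin{gather*}
\Upsilon_u(k)=k\{e^{\ii uw(k)}-1-\ii uw(k)\},\qquad\Upsilon_u(0)=0,\\
\bar\Upsilon_u(n,Q)=\E\Upsilon_u(\Bin(n,Q)),\qquad\Psi(u)=\int\bar\Upsilon_u(n,Q)\,\alpha .
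\end{gather*}
Size-biasing gives $\bar\Upsilon_u(n,Q(x))=nQ(x)\,\E\{e^{\ii uw(K_x)}-1-\ii uw(K_x)\}$. So (\ref{bin}) yields
\begin{equation}\label{gauss}
nQ\,\E w(K_x)=1+O(1/y),\qquad
\bar\Upsilon_u(n,Q)=-\frac{u^2}{2nQ}+O\Big(\frac{u^2+|u|^3}{y^2}\Big)\quad\text{if }nQ\ge1 .
\end{equation}

\head{Proposition 2: Risk sets of all sizes}
Assume (\ref{edge}). Put $U=|u|s$ and $\phi^*(u)=\exp\{\Psi(u)+u^2\beta^2/(2nv)\}$. There is a constant $c_0>0$ such that, for $\delta\le c_0$, $n\ge1/c_0$ and $|u|\le c_0/s^2$, we have $|\phi^*(u)|\le Ce^{-cU}$ and
\[
\big|\E(e^{\ii u(W-\mu)}\mid D=nr)-\phi^*(u)\big|\le C(sU+s^2)e^{-cU}.
\]

\head{Proof}
We compare
\[
\Phi(u,\theta)=\E e^{\ii u(W-\mu)+\ii\theta(D-nr)}\qquad\text{with}\qquad
\Phi^*(u,\theta)=e^{\Psi(u)-u\theta\beta-nv\theta^2/2},
\]
and then integrate over $|\theta|\le\pi$. Put $\Theta=\sqrt n|\theta|$, and note that $|u|\le U\sqrt n$ and $|\theta|\le s\Theta$. The symbol $\cE$ stands for $Ce^{-c(U+\Theta)}$ with changing constants, so it absorbs polynomials in $U$ and $\Theta$.

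Given $X_1,\dots,X_n$, the weights $a_i$ are fixed and the $\Delta_i$ are independent with means $g_i=g(X_i)$. Let $\varphi(g,x)=ge^{\ii(1-g)x}+(1-g)e^{-\ii gx}$. Then
\begin{equation}\label{bern}
|\varphi(g,x)|\le1-g(1-g)(1-\cos x),\qquad|\partial_x\varphi(g,x)|\le g\min(2,|x|).
\end{equation}
With $\phi_i=\varphi(g_i,\theta+ua_i)$ we have
\begin{equation}\label{Phi}
\Phi(u,\theta)=\E\Big[\exp\Big\{\ii u\Big(\sum g_ia_i-\mu\Big)+\ii\theta\sum(g_i-r)\Big\}\prod\phi_i\Big].
\end{equation}
Put $\bar\phi(x)=\E(\phi_i\mid X_i=x)$ and $\bar\phi_i=\bar\phi(X_i)$.

\step{Step 1: decay of the characteristic functions}
Define
\[
\mathcal D=\exp\Big[-\min\Big\{\sum(1-|\phi_i|),\ \sum(1-|\bar\phi_i|)\Big\}\Big].
\]
We show that $\|\mathcal D\|_2\le\cE$. There are constants $c_2<C_2$ such that, for $0<x\le\eta$, every integer $k\in[nQ(x/2)/2,\,2nQ(x)]$ satisfies $c_2\le nx\,w(k)\le C_2$. Put
\[
x_j=\eta\,(5C_2/c_2)^{-j},\qquad I_j=[x_j/2,x_j],\qquad x_*=\max(\delta,\,n^{-1/2},\,C_2|u|/n).
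\]
Use the blocks $I_0,\dots,I_{j_*-1}$ that lie in $[x_*,\eta]$. Their number $j_*\asymp\log(1/x_*)$ is as large as we wish if $c_0$ is small. For $U\ge1$ we have $x_*\le CU\max(\delta,n^{-1/2})$, and hence $\ell\le C(j_*+\log U)\le Cj_*U$. Therefore, for all $U$,
\begin{equation}\label{jstar}
j_*u^2/n=j_*U^2/\ell\ge cU-C .
\end{equation}

By Chernoff's bound the following holds outside an event of probability $Ce^{-c\sqrt n}$. Each block $I_j$ contains at least $cnx_j$ observations, and each of them has $c_2\le nx_ja_i\le C_2$, so that $|u|a_i\le1$. Moreover, for each $x\in I_j$, the weight $w(K_x)$ lies in this range with probability at least $1/2$.

For $u\ne0$ the intervals $[c_2/2,2C_2]\,|u|/(nx_j)$ are disjoint, so at most one contains $|\theta|$. In every other block, and in all blocks if $u=0$, a weight $a$ in the stated range satisfies $(|\theta|+|u|a)/3\le|\theta+ua|\le\pi+1$. By (\ref{bern}), such a block contributes at least
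\[
c\,nx_j\cdot x_j\,\{\theta^2+u^2/(nx_j)^2\}=c\,(nx_j^2\theta^2+u^2/n)
\]
to each of the two sums in $\mathcal D$. At least one of $I_0,I_1$ is such a block. So both sums are at least $c(\Theta^2+j_*u^2/n)$. Since $U+\Theta\le C\sqrt n$, (\ref{jstar}) gives $\|\mathcal D\|_2\le\cE$.

For $0\le\lambda\le1$, a product of all but at most two of the factors $\lambda\phi_i+(1-\lambda)\bar\phi_i$ has modulus at most $e^2\mathcal D$. In particular
\begin{equation}\label{dec}
(\E|\bar\phi(X)|)^{n-2}\le\cE .
\end{equation}
We have $\operatorname{Re}\bar\Upsilon_u\le0$, and the same blocks give
\begin{equation}\label{RePsi}
\operatorname{Re}\Psi(u)\le\operatorname{Re}\int_\delta^\eta\bar\Upsilon_u(n,Q)\,\alpha\,\rd x\le-cj_*u^2/n,
\end{equation}
with $c$ independent of $c_0$. Also $|u\theta\beta|\le nv\theta^2/4+Cu^2/n$. So for $c_0$ small enough, $|\Phi^*(u,\theta)|\le\cE$ for all real $\theta$, and $|\phi^*(u)|\le Ce^{-cU}$. This step did not use that $nr$ is an integer.

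\step{Step 2: the conditional mean}
We first record a moment bound. Suppose that the conditional $L^4$-norm of $R_i$, given $X_i$ and up to three other observations, is at most $f(X_i)$. Then
\begin{equation}\label{mom}
\Big\|\sum g_i1\{X_i\ge\delta\}|R_i|\Big\|_4\le C\Big(\int fy+\frac1n\sup_{[\delta,t]}fy\Big).
\end{equation}
To see this, expand the fourth power and use the conditional H\"older inequality to replace $|R_i|$ by $f(X_i)$. For independent copies $V_i$ of a nonnegative variable, the same expansion gives $\|\sum V_i\|_4\le C(n\E V_1+\sup V_1)$. Finally use $nQ\le Cy$ and $g\le Cy/n$.

Insert the expansion of $w$ from (\ref{bin}) in $\sum g_ia_i$. By (\ref{mom}) with $f=Cy^{-2}$, up to an error of $L^2$-norm $O(s^2)$ this sum equals
\[
\sum_i\frac{g_i1\{X_i\ge\delta\}}{\bar y(X_i)}-\sum_{i\ne j}k(X_i,X_j),\qquad
k(x,x')=\frac{g(x)1\{x\ge\delta\}}{\bar y(x)^2}\big(1\{x'\le x\}-Q(x)\big).
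\]
Put
\[
A(x')=\int1\{x'\le x\}\frac{(n-1)Q\alpha}{\bar y^2}\,\rd x .
\]
Then $\E k(x,X)=0$ and $(n-1)\E k(X,x')=A(x')-\E A(X)$. So the double sum is $\sum_j\{A(X_j)-\E A(X)\}$ plus a degenerate $U$-statistic. The second moment of the latter is at most
\[
2n^2\E k(X_1,X_2)^2\le Cn^2\int gQ^2y^{-4}\le Cs^2/n\le Cs^4 .
\]
Define $l(x)=g(x)1\{x\ge\delta\}/\bar y(x)-A(x)-l_0$, where $l_0=\int Q\alpha/\bar y^2=O(s^2/n)$ makes $\E l(X)=0$. Since $\int nQ\alpha/\bar y=\mu+O(s^2)$, we obtain
\begin{equation}\label{lin}
\Big\|\sum g_ia_i-\mu-\sum l(X_i)\Big\|_2\le Cs^2 .
\end{equation}
Note that $0\le A\le Cs^2$ and $|l|\le Cs^2$. Also $A(x)\le Cn^{-1}\log^+(t/x)$, so that $\|A(X)\|_3\le C/n$. Put $\gamma(x)=ul(x)+\theta(g(x)-r)$. By (\ref{Phi}), (\ref{lin}), Step 1 and the Cauchy-Schwarz inequality,
\begin{equation}\label{Phi2}
\Phi(u,\theta)=\E\prod\phi_ie^{\ii\gamma(X_i)}+O(sU\cE).
\end{equation}

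\step{Step 3: making the risk sets independent}
Let $e_i=\phi_i-\bar\phi_i$, which vanishes unless $\delta\le X_i\le t$. Compare $Y(X_i)$ with a conditionally independent copy. By (\ref{w}), (\ref{bin}) and (\ref{bern}), $|e_i|\le g_iR_i$, where $R_i$ satisfies the hypothesis of (\ref{mom}) with
\[
f=C|u|\,y^{-3/2}\min(1,\ |\theta|+|u|/y).
\]
For this function $\sup fy/n\le CUn^{-1/2}$, and
\begin{align}
\int fy&\le C|u|\big(|\theta|n^{-1/2}+|u|^{1/2}/n\big)\le Cn^{-1/4}U(1+U+\Theta),\label{f1}\\
\int fy^{3/2}&\le C|u|\big(|\theta|+|u|s^2\big)\le CU(U+\Theta).\label{f2}
\end{align}
Taylor's formula along the segment from $(\bar\phi_i)$ to $(\phi_i)$ gives
\[
\Big|\prod\phi_i-\prod\bar\phi_i-\sum_ie_i\prod_{j\ne i}\bar\phi_j\Big|\le C\mathcal D\Big(\sum|e_i|\Big)^2 .
\]
By (\ref{mom}), (\ref{f1}) and Step 1, the right side has expectation at most $n^{-1/2}U\cE$.

The linear term needs cancellation. Put $\chi=\bar\phi e^{\ii\gamma}$ and $\psi=\psi(u,\theta)=\E\chi(X)$. By (\ref{bern}),
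\[
\sup|\chi-1|\le C(|\theta|+|u|s^2)\le Cs(U+\Theta).
\]
Given $X_1=x$, the variable $e_1$ is a centred function of the indicators $B_j=1\{X_j\le x\}$, $j\ge2$. In the expectation of $e_1\prod_{j\ge2}\chi(X_j)$ we may therefore replace the product by $\prod_{j\ge2}\E(\chi(X_j)\mid B_j)$ and subtract its mean. One factor of this product has variance $d_x\le4Q(x)\sup|\chi-1|^2$, and $|\psi|^2+d_x\le\E|\bar\phi(X)|$. By (\ref{dec}) the product has variance
\[
(|\psi|^2+d_x)^{n-1}-|\psi|^{2(n-1)}\le nd_x(\E|\bar\phi(X)|)^{n-2}\le s^2y(x)\,\cE .
\]
By the Cauchy-Schwarz inequality and (\ref{f2}), the linear term contributes at most $s\cE\int fy^{3/2}\le sU\cE$ to (\ref{Phi2}). Hence
\begin{equation}\label{Phi3}
\Phi(u,\theta)=\psi(u,\theta)^n+O(sU\cE).
\end{equation}

\step{Step 4: expansion of one factor}
Given $(X,\Delta)$, draw $K$ from the law of $K_X$, and put $a=1\{\delta\le X\le t\}w(K)$. Then $\psi=\E e^{\ii u\Xi+\ii\theta(\Delta-r)}$, where
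\[
\Xi=(\Delta-g(X))a+l(X)=\Delta a-A(X)+\zeta,\qquad
\zeta=g(X)\Big(\frac{1\{X\ge\delta\}}{\bar y(X)}-a\Big)-l_0 .
\]
We have $\E\Xi=0$ and $n\E\Delta a^2\le Cs^2$. By (\ref{bin}), the conditional $L^3$-norm of $\zeta$ given $(X,\Delta)$ is at most $Cn^{-1}(y(X)^{-1/2}1\{X\ge\delta\}+s^2)$. In particular $\|\zeta\|_2\le Cs/n$ and $\|\zeta\|_3\le C/n$.

By Fubini's theorem and (\ref{gauss}), both $n\E A(X)^2$ and $2n\E\Delta aA(X)$ have the form $2\int\alpha A\,\{1+O(1/y)\}$. So they differ by $O(s^4)$. In the same way $n\E\Delta a=\mu+O(s^2)$ and $n\E\Delta A(X)=\mu-\beta+O(s^2)$. Including $\zeta$ by the Cauchy-Schwarz inequality, we find
\begin{equation}\label{second}
n\E\Xi^2=n\E\Delta a^2+O(s^3),\qquad n\E\Xi\Delta=\beta+O(s).
\end{equation}
The function $\mathcal R(x)=e^{\ii x}-1-\ii x+x^2/2$ has $|\mathcal R'(x)|\le x^2/2$ and $|\mathcal R''(x)|\le|x|$. Thus
\[
|\mathcal R(x_1+x_2+x_3)-\mathcal R(x_1)-\mathcal R(x_3)|\le C|x_2|(x_1^2+x_2^2+x_3^2)+|x_1x_3|(|x_1|+|x_3|).
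\]
Take $x_1=u\Delta a$, $x_2=u(\zeta-A(X))$ and $x_3=\theta(\Delta-r)$. After multiplication by $n$, the five terms on the right have expectations bounded by constants times
\[
|u|^3s^4,\qquad|u|^3/n^2,\qquad|u|\theta^2,\qquad u^2s^2|\theta|,\qquad|u|\theta^2 .
\]
Each is at most $sU(1+U+\Theta)^2$. Since $\Psi(u)=n\E\{\mathcal R(x_1)-x_1^2/2\}$, (\ref{second}) gives
\begin{equation}\label{one}
n\{\psi(u,\theta)-\psi(0,\theta)\}=\Psi(u)-u\theta\beta+O\big(sU(1+U+\Theta)^2\big).
\end{equation}

\step{Step 5: fixing the number of events}
Let first $U,\Theta\le s^{-1/4}$. Since $|\psi-1|\le C(U+\Theta)^2/n$, (\ref{one}) also holds with $\log\psi$ in place of $\psi$. The expansion of the binomial characteristic function gives $\psi(0,\theta)^n=e^{-nv\theta^2/2}(1+\varrho(\theta))$ with $|\varrho(\theta)|\le Cs\Theta^3$. Set $\varrho(\theta)=0$ for $\Theta>s^{-1/4}$. If $U$ or $\Theta$ exceeds $s^{-1/4}$, Step 1 shows that $\psi^n1\{|\theta|\le\pi\}$ and $\Phi^*$ are $O(s^2\cE)$. Together with (\ref{Phi3}), this gives for all real $\theta$
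\begin{equation}\label{all}
\Phi(u,\theta)1\{|\theta|\le\pi\}=\Phi^*(u,\theta)(1+\varrho(\theta))+O\big((sU+s^2)\cE\big).
\end{equation}
Moreover $|\Phi^*(u,\theta)-\phi^*(u)\Phi^*(0,\theta)|\le U\cE$. For $U\ge1$ this follows from Step 1, and for $U\le1$ from $|\Psi(u)|\le CU^2$ and $|u\theta|\le U\Theta$.

Integrate (\ref{all}) against $\sqrt{nv/(2\pi)}\,\rd\theta$. The integral of $\Phi^*$ is $\phi^*(u)$, so
\[
\sqrt{2\pi nv}\;\E\big[e^{\ii u(W-\mu)}1\{D=nr\}\big]=\phi^*(u)(1+\varrho_0)+O\big((sU+s^2)e^{-cU}\big),
\]
where $\varrho_0=O(s)$ does not depend on $u$. Divide by the same identity at $u=0$. \QED

\subsection*{Appendix B: Proofs of Theorems 1 and 2}
We write $\beta_A$ for $\beta_A(\delta)$. Call the patient whose event occurs at $\hat t$ the trigger; this patient is almost surely unique. Apart from the trigger, the arms contain $n'$ and $m'$ patients, of whom $J_A$ and $J_B$ have had an event. Put
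\[
z_0=\sqrt n(\hat t-t_p),\qquad z_A=\sqrt n\big(J_A/n'-H_A(\hat t)\big),\qquad z_B=\sqrt m\big(J_B/m'-H_B(\hat t)\big),
\]
and let $z=1+|z_0|+|z_A|$ and $\mathcal G=\{z\le\eps^{-1/4}\}$. By subadditivity of $\omega$, we have $\omega(|\hat t-t_p|)\le z\eps$ on $\mathcal G$.

\step{The moment of the analysis and the numbers of events}
Let $\zeta_A\sim\cN(0,v_A)$ and $\zeta_B\sim\cN(0,v_B)$ be independent, and $\zeta_0=-(q_A\zeta_A+\sqrt{q_Aq_B}\,\zeta_B)/h$. We claim that, for every function $F$ with $|F|\le1$ and Lipschitz constant at most $C$,
\begin{equation}\label{timing}
\E[F(z_0,z_A)1_{\mathcal G}]=\E F(\zeta_0,\zeta_A)+O(\eps),\qquad\E[z^21_{\mathcal G}]\le C,\qquad\rP(\mathcal G^c)\le C\eps .
\end{equation}
Let $m>0$. From $J_A+J_B=Np+O(1)$ and an expansion of $H$ at $t_p$, on $\mathcal G$
\begin{equation}\label{rel}
hz_0+q_Az_A+\sqrt{q_Aq_B}\,z_B=O(z^2\eps).
\end{equation}
The probability that the trigger is in arm $A$, $\hat t\in\rd t$ and $J_A=j$ equals
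\[
nh_A(t)\;\rP\{\Bin(n-1,H_A(t))=j\}\;\rP\{\Bin(m,H_B(t))=\lceil Np\rceil-1-j\}\,\rd t .
\]
Write $\mathsf n_v$ for the density of $\cN(0,v)$. On $\mathcal G$ we have $z\le n^{1/8}$ and $z^3\eps\le\eps^{1/4}$. By Stirling's formula and (\ref{rel}), the last expression is there equal to
\[
\frac{q_Ah_A(t_p)+O(z^3\eps)}{\sqrt{q_Aq_B}}\;\mathsf n_{v_A}(z_A)\;\mathsf n_{v_B}\Big(\frac{hz_0+q_Az_A}{\sqrt{q_Aq_B}}\Big)\frac{\rd z_0}{\sqrt n}.
\]
For fixed $t$, $z_A$ runs through a lattice with span $\sqrt n/n'$. After multiplying by $F$, we may replace the sum over $j$ by an integral over $z_A$ at a total cost $O(\eps)$. A trigger in arm $B$ gives the same expression with $q_Bh_B(t_p)$. The two leading terms add up to the density of $(\zeta_0,\zeta_A)$, which has mass $O(\eps)$ on $\{z>\eps^{-1/4}\}$. This proves the first two claims, and $F=1$ gives the third.

For $m=0$ there is no second binomial factor and no sum. For $|z_0|\le\eps^{-1/4}$ we then have $z_A=-hz_0+O(z^2\eps)$, and $z_0$ has density $h\,\mathsf n_{v_A}(hz_0)(1+O(z^3\eps))$. Again (\ref{timing}) follows.

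\step{Reduction to Appendix A}
Let $\mathcal C$ be generated by $\hat t$, the identity and data of the trigger, and the set of patients with an earlier event. Given $\mathcal C$, with $\hat t=t$, the other patients are independent, each conditioned on $E+T<t$ or on $E+T>t$. From now on we work on $\mathcal G$, and $Y$ and $W$ in (\ref{W}) refer to the $n'$ patients of arm $A$ other than the trigger.

For a fixed $t$, the pair $(X,\Delta)$ of a patient in arm $A$ satisfies, on $[0,t]$,
\[
\rP(X\in\rd x,\Delta=1)=G(x)f_A(t-x)\,\rd x,\qquad\rP(X\in\rd x,\Delta=0)=S_A(t-x)\,\rd G(x).
\]
Put $r=J_A/n'$. Multiply the law of the pair by $r/H_A(t)$ on $\{\Delta=1\}$ and by $(1-r)/(1-H_A(t))$ on $\{\Delta=0\}$. Both factors are $1+O(z/\sqrt n)$, and the law of $X$ given $\Delta$ is unchanged. So the law of $W$ given $\mathcal C$ is exactly the law of $W$ given $D=n'r$ in Appendix A, for this reweighted pair and sample size $n'$. Under (C), the pair satisfies (\ref{edge}). Its function $\alpha$ is
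\[
\alpha(x)=\lambda_A(t-x)\Big\{1-b_A^t(x)\frac{r-H_A(t)}{r(1-H_A(t))}\Big\}^{-1},
\]
where $b^t_A$ is $b_A$ with $t$ in place of $t_p$. Since $\log S_A$ is Lipschitz, for $\delta<x\le\min(t,t_p)$
\begin{equation}\label{close}
|Q/Q_A-1|+|b-b_A|+|b_A^t-b_A|+|\alpha-\alpha_A|+|v-v_A|\le Cz\eps .
\end{equation}
Expanding the formula for $\alpha$ and integrating gives
\begin{equation}\label{mu}
\mu=\hat\mu+O(z^2\eps/\sqrt n),\qquad\hat\mu=\Lambda_A(\tau)+\frac{\lambda_A(\tau)z_0+\beta_Az_A/v_A}{\sqrt n}.
\end{equation}
Since $\var\zeta_0=q_AV/h^2$ and $\E\zeta_0\zeta_A=-q_Av_A/h$,
\begin{equation}\label{varsum}
\var\{\lambda_A(\tau)\zeta_0+\beta_A\zeta_A/v_A\}=\kappa_A(\delta)+\beta_A^2/v_A .
\end{equation}

\step{The trigger and the drop to zero}
Let $W^+$ be minus the logarithm of the actual estimator at $\hat t-\delta$. Suppose that the trigger is in arm $A$ and entered at $E^*$. Its coordinate $X$ is then $E^*$. Put $x^*=\max(E^*,\delta)$ and $y^*=1+nQ(x^*)$. Including this patient in (\ref{W}) adds a term of at most $w(1+Y(x^*))$. It also lowers some terms from $w(k)$ to $w(k+1)$, for distinct values $k>Y(x^*)$, and these changes sum to at most $w(1+Y(x^*))$. Given $\mathcal C$, $Y(x^*)$ is a sum of independent indicators with mean $n'Q(x^*)$. By Chebyshev's inequality it is at least half its mean, and hence positive, with probability at least $1-C/y^*$.

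The expected number of other events with $X_i\ge\delta$ and $Y(X_i)=1$ is at most $\int_\delta^tn'Q\alpha\,e^{1-n'Q}\rd x$. This is $O(1/n)$ under (B) and under (C). Therefore
\begin{equation}\label{trig}
\rP\big(|W^+-W|>C/y^*\mid\mathcal C\big)\le C/y^*+C/n,
\end{equation}
where we set $y^*=n$ if the trigger is in arm $B$.

\head{Proof of Theorem 1}
Apply (\ref{res}) to the original pair $(X,\Delta)$ with $t=t_p$. By (B), $\rP(X<\delta,\Delta=1)\ge\eta$. Hence $\rP(E<\delta)\ge\eta$ and $\rP(X<\delta,\Delta=0)\ge\eta S_A(t_p)\ge c$. In particular $Q_A(\delta)\ge c$. On $\{X<\delta\}$ the variable $\xi$ is constant, and $\beta_A\ge S_A(t_p)\Lambda_A(\tau)\ge c$. So the residual in (\ref{res}) takes two values at least $c$ apart, each with probability at least $c$. It follows that $\Gamma_A(\delta)-\beta_A^2/v_A\ge c$, and by (\ref{varsum}) also $\sigma_{A,\delta}^2\ge c$.

Let $F_0$ be the distribution function of $\cN(0,\{\Gamma_A(\delta)-\beta_A^2/v_A\}/n)$. Its density is at most $C\sqrt n$, and $y^*\ge cn$. Proposition 1, (\ref{close}), (\ref{mu}) and (\ref{trig}) give, on $\mathcal G$,
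\begin{equation}\label{cond1}
\sup_x|\rP(W^+\le x\mid\mathcal C)-F_0(x-\hat\mu)|\le Cz^2\eps .
\end{equation}
As a function of $(z_0,z_A)$, $F_0(x-\hat\mu)$ has Lipschitz constant at most $C$. By (\ref{timing}) and (\ref{varsum}), $W^+$ is within $C\eps$ of $\cN(\Lambda_A(\tau),\{\Gamma_A(\delta)+\kappa_A(\delta)\}/n)$. Now use (\ref{logn}). \QED

\head{Proof of Theorem 2}
Let $Z_0$ be the sum of $\sum_kw(k)(P_k-\nu_k)$ and an independent centred normal variable with variance $\{\Gamma_A(\delta_0)-\beta_A^2/v_A\}/n\ge\eta/n$. Its characteristic function is $e^{\Psi_0}$, with
\[
\Psi_0(u)=\int_\delta^{\delta_0}\bar\Upsilon_u(n,Q_A)\,\alpha_A\,\rd x-\frac{u^2}{2n}\{\Gamma_A(\delta_0)-\beta_A^2/v_A\}.
\]
We show that $Z_0$ has a density bounded by $C/s$ and that, on $\mathcal G$,
\begin{equation}\label{cond2}
\sup_x|\rP(W^+\le x\mid\mathcal C)-F_{Z_0}(x-\hat\mu)|\le C\Big(s+z^2\eps+\frac1{sy^*}\Big),
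\end{equation}
where $F_{Z_0}$ is the distribution function of $Z_0$. Decrease $c_0$ if necessary, so that Proposition 2 applies with sample size $n'$ in the range stated for $n$.

\step{The case $c_0<\delta\le\delta_0$}
Here $s\asymp n^{-1/2}$, so the normal component gives the density bound. By (C) and (\ref{adm}), condition (B) holds with a smaller constant, so (\ref{cond1}) is available. By (\ref{gauss}), $\Psi_0$ differs from the characteristic exponent of $F_0$ by $O((u^2+|u|^3)/n^2)$. Both exponents have real part at most $-\eta u^2/(2n)$. Esseen's inequality with $u_0\to\infty$ gives $d_K(Z_0,F_0)\le Cn^{-1/2}$, and (\ref{cond2}) follows.

\step{The case $\delta\le c_0$}
By (\ref{jstar}) and (\ref{RePsi}), applied to $Q_A$ and $\alpha_A$, we have $|e^{\Psi_0(u)}|\le Ce^{-cU}$ for $|u|\le c_0/s^2$. For larger $|u|$ use $|e^{\Psi_0(u)}|\le e^{-\eta u^2/(2n)}$. Fourier inversion now bounds the density of $Z_0$ by $C/s$.

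From (\ref{w}) we get $|\Upsilon_u(k)|\le Cu^2/(1+k)$ and $|\Upsilon_u(k+1)-\Upsilon_u(k)|\le Cu^2/(1+k)^2$. Hence, for $Q\asymp x$,
\[
|\bar\Upsilon_u(n,Q)|\le\frac{Cu^2}y,\qquad|\partial_Q\bar\Upsilon_u(n,Q)|\le\frac{Cnu^2}{y^2},\qquad
|\bar\Upsilon_u(n,Q)-\bar\Upsilon_u(n-1,Q)|\le\frac{Cu^2}{ny}.
\]
By (\ref{close}), replacing $(n',t,Q,\alpha,\beta,v)$ by $(n,t_p,Q_A,\alpha_A,\beta_A,v_A)$ therefore changes the exponent of $\phi^*$ by $O(z\eps U^2)$. Applying (\ref{gauss}) on $[\delta_0,t_p]$ then turns the exponent into $\Psi_0$, with a further error $O(s(U^2+U^3))$. Both $\phi^*$ and $e^{\Psi_0}$ are $O(e^{-cU})$. So Proposition 2 gives, for $|u|\le c_0/s^2$,
\[
\big|\E(e^{\ii u(W-\mu)}\mid\mathcal C)-e^{\Psi_0(u)}\big|\le C\{(s+z\eps)U+s^2\}e^{-cU}.
\]
For $U\le s^3$ we use instead the bound $CU/s^2$, which follows from $|W-\mu|\le C\log n\le C/s$ and $\E|Z_0|\le Cs$. Esseen's inequality with $u_0=c_0/s^2$ shows that the conditional law of $W-\mu$ is within $C(s+z\eps)$ of that of $Z_0$. With (\ref{mu}), (\ref{trig}) and the density bound, this proves (\ref{cond2}).

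\step{Averaging over the moment of the analysis}
Given the rest of the information in $\mathcal C$, the entry time of a trigger in arm $A$ has law $f_A(t-e)\,\rd G(e)/h_A(t)$. By (C), $h_A(t)\ge c$ and this law has a bounded density on $[0,\eta]$. Therefore
\[
\E[1_{\mathcal G}/y^*]\le\frac Cn+C\int_0^\eta\frac{\rd e}{1+n\max(e,\delta)}\le Cs^2 .
\]
Take expectations in (\ref{cond2}), and use (\ref{timing}) and (\ref{varsum}) as before. This gives
\begin{equation}\label{logscale}
d_K\big(W^+-\Lambda_A(\tau),\ Z\big)\le C(s+\eps),\qquad Z=M_A+\sum_kw(k)(P_k-\nu_k).
\end{equation}
The law of $Z$ is a convolution of that of $Z_0$ with a normal law, so its density is at most $C/s$. By (\ref{gauss}), $\sum w(k)\nu_k=\Lambda_A(\tau)-\Lambda_A(t_p-\delta_0)+O(s^2)$, and removing the last term costs $O(s)$. For the Kaplan-Meier estimator, restoring $w(1)=\infty$ costs at most $\nu_1\le C/n$. Exponentiation proves (\ref{main}).

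For the joint statement, note that the arms are independent given $\mathcal C$. For arm $B$, (\ref{cond2}) holds with centre $\Lambda_B(\tau)+\lambda_B(\tau)z_0/\sqrt n+\beta_Bz_B/(v_B\sqrt m)$. Eliminate $z_B$ by (\ref{rel}), and apply (\ref{timing}) to the product of the two distribution functions. The covariance of the two centres, evaluated at $(\zeta_0,\zeta_A,\zeta_B)$, is (\ref{cov}). \QED

\subsection*{Appendix C: Proof of Theorem 3}
After decreasing $\eta$, fix a $\delta_0$ that satisfies (\ref{adm}). Now $\eps\le Cs$. By choosing $c_1$ small we make $\delta'$, $\rho\le1/\ell$ and $s/\rho=\delta'\ell^2$ as small as we wish. Also $\Gamma_A(\delta')\asymp\ell$ and $|\kappa_A(\delta)|\le C$, so $\varsigma\asymp s$.

\step{The upper bound}
Consider the characteristic exponent of the variable $Z$ in (\ref{logscale}). On $[\delta',\delta_0]$ apply (\ref{gauss}), noting that $\int_{\delta'}^\infty y^{-2}\rd x\le1/(n^2\delta')=\rho s^3$. If $\delta<\delta'$, use $|\Upsilon_u|\le C|u|$ on $[\delta,\delta']$; in that case $\delta'=\rho s$. We obtain, for all real $u$,
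\begin{equation}\label{cf}
\E e^{\ii uZ/\varsigma}=e^{-u^2/2+R(u)},\qquad|R(u)|\le C\rho(|u|+|u|^3).
\end{equation}
By the bound on $e^{\Psi_0}$, this function is $O(e^{-c|u|})$ for $|u|\le c/s$. Esseen's inequality gives $d_K(Z/\varsigma,\cN(0,1))\le C(\rho+s)\le C\rho$. The upper bound follows from (\ref{logscale}) and (\ref{logn}).

\step{The lower bound}
Suppose that $\{S_A(\tau)-e^{-W^+}\}/(\varsigma S_A(\tau))$ is at distance $d\le\rho$ from $\cN(a,b^2)$. By the upper bound, this normal law is within $C\rho$ of $\cN(0,1)$, so $|a|+|b-1|\le C\rho$. By (\ref{logscale}) and (\ref{logn}),
\begin{equation}\label{low}
d_K(Z/\varsigma,\cN(a,b^2))\le d+Cs .
\end{equation}
Let $\mathsf k(x)=(1+x^2/4-x^3)e^{-x^2/4}$. Then
\[
\mathsf k(0)=1,\qquad\mathsf k'(0)=\mathsf k''(0)=0,\qquad1-\mathsf k(x)\ge c\min(1,x^3)\quad\text{for }x\ge0 .
\]
Write $\mathsf k(x)=\int_{\mathbb R}e^{\ii ux}\mathsf m(u)\,\rd u$, where $\mathsf m$ is a polynomial times $e^{-u^2}$. The function $F(x)=\int_{\mathbb R}e^{\ii ux+u^2/2}\mathsf m(u)\,\rd u$ has finite total variation. For any law whose characteristic function has the form (\ref{cf}) we have $\operatorname{Re}R(u)\le u^2/2$, and hence $|e^R-1-R|\le|R|^2e^{u^2/2}$. Under such a law $F$ has expectation
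\[
\int_{\mathbb R}\mathsf m\,e^R\,\rd u=1+\int_{\mathbb R}\mathsf mR\,\rd u+O(\rho^2).
\]
Multiples of $u$ and $u^2$ in $R$ do not contribute to the last integral. So it vanishes for $\cN(a,b^2)$, which also has the form (\ref{cf}). For $Z/\varsigma$ it equals
\[
\sum_k\nu_k\{\mathsf k(w(k)/\varsigma)-1\}\le-c\int_{\delta'}^{2\delta'}nQ_A\alpha_A\;\E\min\{1,(w(K_x)/\varsigma)^3\}\,\rd x\le-\frac{c\,n\delta'^2}{(n\delta's)^3}=-c\rho .
\]
Here $K_x=1+\Bin(n-1,Q_A(x))$ is at most $Cn\delta'$ with probability at least $1/2$, and $n\delta's\ge1$. The two expectations of $F$ thus differ by at least $c\rho-C\rho^2$. By (\ref{low}) and integration by parts they differ by at most $C(d+s)$. Since $\rho$ and $s/\rho$ are small, $d\ge c\rho$.

\step{The range of the normal limit}
Along $\delta_n\to0$ we have $\rho\to0$. By the upper bound, the standardization by $\sigma_{A,\delta}$ gives the limit $\cN(0,1)$ if and only if $\{\Gamma_A(\delta)-\Gamma_A(\delta')\}/\ell\to0$. By (C), the numerator is of order $\log(\delta'/\delta)=\{\log(1/\delta)-\frac12\log(n\ell)\}^+$. Whenever it is nonzero, $\ell\asymp\log n$. This gives the stated criterion. \QED

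\end{document}
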